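# The Limits of Uncle Rewards Against Selfish Mining

Claude

*Autonomous unpublished manuscript*

**Abstract.** Proof-of-work Ethereum recorded stale children of its main chain, called uncles, and paid for them. We ask how far the selfish mining threshold can be raised if rewards may depend arbitrarily on the graph formed by the main chain and its uncles, though not on timestamps or addresses. We use the longest-chain model without network delay and measure relative revenue. First, we show that a minority pool with at least 38.12% of the hash power has a single strategy that defeats all such rules. It plants decoy uncles until the graph no longer indicates whom to punish. Second, we prove that a simple fork-punishment rule, with unlimited uncle references, withstands every strategy of a pool with hash power at most 4/11 if the pool loses ties, 1/3 under uniform tie-breaking, and 3/11 if it wins ties. Against a pool that loses ties, the best achievable threshold therefore lies between 36.36% and 38.12%. Uncle and nephew rewards that depend only on the reference distance cannot exceed 1/3.

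## I. Introduction

### A. Motivation

A selfish pool withholds blocks in order to earn more than its share of the rewards [2]. In Bitcoin, the blocks that it displaces disappear from the ledger. In proof-of-work Ethereum they leave a trace, because the first block of a displaced branch can be referenced as an *uncle* by a later block, its *nephew*.

Niu and Feng [1] analyze one selfish strategy under arbitrary uncle and nephew rewards $K_u(\ell)$ and $K_n(\ell)$, where $\ell$ is the reference distance. They observe that the pool's uncles always have distance one, while honest uncles are often older, and they propose a new reward function on this basis. The proposal uses the shape of the ledger as evidence about who mined a block.

How much is this evidence worth when the pool can manufacture it? A designer could pay uncles, fine the blocks near a fork, or run a statistical test on the whole history. We ask for the best threshold that any such design can achieve.

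### B. Objective and Contributions

Let $\gamma$ be the probability that honest miners extend the pool's branch in a tie. Let $\alpha^*(\gamma)$ be the best threshold, in relative revenue and without network delay, over all rules that see only the shape of the ledger. Our contributions are the following.

- We give one attack that defeats all of these rules at once (Theorem 1). It bounds $\alpha^*(\gamma)$ away from $1/2$.
- We prove that a rule in the style of Bahack [4] and Colordag [5], restricted to uncles but with unlimited references, comes within two percentage points of this bound when $\gamma=0$ (Theorem 2). The proof covers all strategies, including those with many private branches.
- We show that no pair $(K_u,K_n)$ has a threshold above $1/3$. Recording stale branches to any fixed depth still leaves the best threshold below $1/2$ (Section V).

**Table I. Thresholds in relative revenue**

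| $\gamma$ | Bitcoin [2], [3] | Lower bound on $\alpha^*(\gamma)$ | Upper bound on $\alpha^*(\gamma)$ |
|---|---|---|---|
| $0$ | about $0.329$ | $4/11$ | $0.3812$ |
| $1/2$ (uniform) | about $0.232$ | $1/3$ | $0.3812$ |
| $1$ | $0$ | $3/11$ | $0.342$ |

Section II gives the model. Sections III and IV analyze the attack and the defense. Section V discusses two other classes of rules, Section VI reviews related work, and Section VII concludes.

## II. A Primer on Uncles and Reward Rules

### A. Mining Model

One block is mined in each step. Independently of the past, it belongs to the pool with probability $\alpha<1/2$ and to the honest miners with probability $\beta=1-\alpha$.

Before each step, the pool may publish any of its blocks, together with everything they link to. It then chooses the parent and references of the block it tries to mine. Any existing block may be the parent. The choices may be randomized and may depend on the whole history.

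An honest block extends a longest public chain and is public at once. Hence the honest blocks $b_0$ (the genesis), $b_1,b_2,\dots$ have strictly increasing heights. If some longest public chain ends in a pool block, the pool names one such tip $z$. Honest miners extend $z$ if it is higher than the latest honest block. If the two are level, they extend $z$ with probability $\gamma$ and the honest block otherwise.

The chains of the $b_j$ converge almost surely to a *main chain* (Appendix B). Its blocks are *regular* and all others are *stale*.

### B. Reward Rules

A block may reference a lower block that is off its chain, has its parent on that chain, and has not yet been referenced on that chain. The *distance* is the difference of their heights. Honest miners reference all eligible public blocks. We place no limit on the number or distance of references.

The *ledger* $\mathcal L_N$ records the regular blocks of heights $1,\dots,N$ and the uncles they reference. Its *shape* is its graph of parent and reference links, without owners, timestamps or contents.

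A *reward rule* assigns a nonnegative reward to each block of each finite shape. We require only that a block's reward be at most a constant times one plus its number of references. Rewards may be revised as the ledger grows.

Let $P_N$ and $H_N$ be the rewards of the pool and of the honest miners in $\mathcal L_N$. The pool's *relative revenue* is
$$R_s=\limsup_{N\to\infty}\frac{\mathbb E P_N}{\mathbb E(P_N+H_N)}.$$
Honest mining gives $R_s=\alpha$. A rule *resists* $(\alpha,\gamma)$ if, for every strategy, $\mathbb E(P_N+H_N)\to\infty$ and $R_s\le\alpha$. The first condition excludes rules that stop paying. We define $\alpha^*(\gamma)$ as the supremum of the $\alpha<1/2$ for which some rule resists $(\alpha,\gamma)$.

## III. Selfish Mining with Decoys

**Theorem 1.** *Suppose that $0.3812\le\alpha<1/2$, or that $\gamma=1$ and $0.342\le\alpha<1/2$. There are a strategy and constants $\delta>0$ and $M$ with the following property. Conditionally on the shape of the entire ledger, every recorded block of height above $M$ belongs to the pool with probability at least $\alpha+\delta$. In particular, no rule resists $(\alpha,\gamma)$.*

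A successful attack leaves an honest uncle beside a run of pool blocks. The pool can produce the same shape by placing its own uncle beside a run of honest blocks. We mix the two so that blocks near forks give the pool at least its share. We then spread the remaining profit over the whole ledger.

### A. Mining Strategy

The system is *at rest* when all miners work on the same tip and no public uncle awaits a reference. A *move* is a procedure that starts at rest, returns to rest almost surely, and adds a *segment* of between $1$ and $M$ regular blocks. Leftover private blocks are abandoned. The segment must be of one of two kinds.

- A *silent* segment records no uncle.
- A *marked* segment of distance $\ell$ has $\ell+1$ regular blocks and one uncle. The uncle is a sibling of the first block and is referenced by the last.

**Algorithm 1. Two moves**

> **Race to $k$**, for $2\le k<M$
> 1. Mine privately on the tip. If the next block is honest, stop.
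> 2. Extend the private branch until one of the two branches has $k$ blocks.
> 3. If the honest branch is first (a *loss*), publish only the first private block.
> 4. Otherwise (a *win*), keep extending the branch, up to a cap of $M-1$ blocks. Publish all of it as soon as its lead is exactly one.
> 5. Mine honestly for one step.
>
> **Decoy of distance $\ell$**, for $2\le\ell<M$
> 1. Mine honestly for $\ell$ steps.
> 2. If one of these blocks is the pool's, mine honestly for one more step and stop.
> 3. Otherwise spend one step on a sibling of the first block. If that step yields an honest block, stop.
> 4. Publish the sibling and mine honestly for one step.

Neither move publishes a tie, so $\gamma$ plays no role.

### B. Revenue Analysis

The *excess* of a block is $\beta$ if it belongs to the pool and $-\alpha$ otherwise. Its expectation is the probability that the pool owns the block, minus $\alpha$. Call a move *disguised* if it has marked outcomes and satisfies two conditions.

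1. Given that the segment is marked with distance $\ell$, each of its recorded blocks has nonnegative expected excess.
2. The *surplus* $\Gamma=\mathbb E[\text{total excess of the segment}\cdot\mathbf 1_{\text{silent}}]$ is positive.

**Lemma 1.** *Under the hypotheses of Theorem 1, a disguised move exists.*

*Proof.* Condition on the pool mining the first block of a race. Let $W_\ell$ and $L_\ell$ be the probabilities of a win and of a loss with distance $\ell$, and let $W=\sum_\ell W_\ell$. Suppose that
$$D_\ell:=\beta W_\ell/\alpha-L_\ell\ge0\quad\text{for all }\ell.\tag{1}$$
Choose the race with weight $1/\alpha$ and the decoy of distance $\ell$ with weight $D_\ell/(\alpha\beta^\ell)$. We omit the positive normalizing constant.

A marked segment of distance $\ell$ now arises in two ways. With weight $W_\ell$, its first $\ell$ blocks are the pool's and its uncle is honest. With weight $L_\ell+D_\ell=\beta W_\ell/\alpha$, the owners are reversed. So each of the first $\ell$ blocks is the pool's with probability $\alpha$, and the uncle is the pool's with probability $\beta$. The nephew is the pool's with probability $\alpha$. This proves the first condition.

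The silent outcome of the race contributes $-\beta$ to the surplus. The silent outcomes of a decoy are those of $\ell+1$ steps of honest mining, except for the outcome of $\ell$ honest blocks followed by a pool block. Honest mining has mean excess zero, so this decoy contributes $D_\ell(\alpha\ell-\beta)$. Since $\sum_\ell D_\ell=W/\alpha-1$, we obtain
$$\Gamma=\beta\sum_\ell \ell W_\ell-\alpha\sum_\ell\ell L_\ell-\frac{\beta}{\alpha}W.\tag{2}$$
By monotone convergence, it suffices to show that (2) is positive without the cap, and then to take $M$ large. While the lead falls by one, the pool mines $\alpha/(1-2\alpha)$ blocks on average.

*Case 1: arbitrary $\gamma$.* Take $k=3$. All losses have distance $3$, and $L_3=\beta^3(1+3\alpha)$. The pool reaches three blocks against $h\in\{0,1,2\}$ honest blocks with probability $(h+1)\alpha^2\beta^h$. Hence
$$W=\alpha^2(1+2\beta+3\beta^2),\qquad W_3=6\alpha^2\beta^2,\qquad \sum_\ell\ell W_\ell=3W+\frac{2\alpha^3(1+\beta)}{1-2\alpha}.$$
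Condition (1) holds for $\alpha\ge1/3$, and
$$\Gamma=\frac{\alpha\beta}{1-2\alpha}\,(22\alpha^3-54\alpha^2+41\alpha-9).$$
The cubic is increasing on $[0,1/2]$ and exceeds $0.0009$ at $0.3812$.

*Case 2: $\gamma=1$.* Take $k=2$, and publish a win at lead zero, which is now safe. Then
$$L_2=\beta^2,\qquad W=\alpha(1+\beta),\qquad W_2=2\alpha\beta^2,\qquad\sum_\ell\ell W_\ell=2W+\frac{\alpha^2(2+\beta)}{1-2\alpha}.$$
Condition (1) holds, and $\Gamma=\beta(7\alpha-2-3\alpha^2-\alpha^3)/(1-2\alpha)$. This cubic is increasing on $[0,1/2]$ and positive at $0.342$. ∎

### C. Spreading the Surplus

A rule might pay only nephews, or only the blocks just before a fork. We therefore need positive expected excess at every position of every shape.

**Lemma 2.** *A disguised move yields a strategy with the conditional ownership property of Theorem 1.*

*Proof.* Fix a small $\kappa>0$ and a much smaller $\eta>0$. The positive constants $c$ and $C$, and those in $O(\cdot)$, depend only on $\alpha$ and the move. The pool plays independent rounds, each chosen as follows.

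- With probability $\eta$, it makes the move.
- For each distance $\ell$ that the move can produce and each $0\le p,p'\le M$, it attempts a *forgery* with probability $\eta\kappa\alpha^{-n}$. The forgery consists of $p$ blocks, a marked segment of distance $\ell$ with its uncle, and $p'$ more blocks, making $n$ blocks in all. The pool mines these privately and publishes them if it wins $n$ steps in a row. Otherwise it gives up at the first honest block, which forms a silent segment.
- With the remaining probability, it mines honestly for one step.

Call each marked segment a *core*. Its *type* is either genuine or forged with *padding* $(p,p')$. The shape reveals the cores but not their types. A *stretch* is the possibly empty run of silent rounds preceding a round with a core. The stretches and the rounds with cores are mutually independent.

*Step 1: stretches.* Let $f_m$ be the probability that a round is silent and has length $m$. Let $e(m,i)$ be the expectation of the excess of its $i$th block times the indicator of that event. Then $f_1=1-O(\eta)$, all other $f_m$ and all $e(m,i)$ are $O(\eta)$, and
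$$\sum_{m,i}e(m,i)\ge\eta(\Gamma-C\kappa).$$
A stretch has length $n$ with probability proportional to $q_n$, where $q_0=1$, $q_n=0$ for $n<0$, and $q_n=\sum_m f_mq_{n-m}$ for $n>0$. We have $q_{n+1}\ge f_1q_n$. Substituting this bound into the recursion gives $q_{n+1}/q_n=1+O(\eta)$, uniformly in $n\ge0$.

Condition on the stretch having length $n$. Its $y$th block is the $i$th block of a round of length $m$ with probability $f_m\rho_{m,i}$, where
$$\rho_{m,i}=q_{y-i}\,q_{n-y+i-m}/q_n.$$
Each $\rho_{m,i}$ is either $0$ or $(1+O(\eta))\rho_{1,1}$. The probabilities sum to one, so $\rho_{1,1}=1+O(\eta)$.

The block's expected excess is $\sum e(m,i)\rho_{m,i}$, which is always at least $-C\eta$. If $M\le y\le n-M+1$, then no $\rho_{m,i}$ vanishes. In that case the expected excess is at least $\eta\Gamma/2$ for small $\kappa$ and $\eta$.

*Step 2: types.* Fix a core of distance $\ell$, and condition on the shape and on the types of all other cores. Let $g$ and $g'$ count the blocks in the gaps on its two sides, excluding its neighbors' padding. Let $w_\ell>0$ be the probability that the move produces distance $\ell$. The genuine and forged types have conditional weights
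$$w_\ell\,q_gq_{g'}\qquad\text{and}\qquad\kappa\,q_{g-p}q_{g'-p'}.$$
Thus the core is forged with probability at most $C\kappa$. Each padding that fits has probability at least $c\kappa$.

*Step 3: conclusion.* Given the shape and all types, a block of a forgery has excess $\beta$. Every other block has expected excess at least $-C\eta$. Now condition on the shape alone.

Suppose that a block lies in a core or within $M$ heights of one. Apply Step 2 to the nearest core. Either a neighbor's padding covers the block, or some forged type that fits covers it. So the block is part of a forgery with probability at least $c\kappa$, and its expected excess is at least $c\kappa\beta-C\eta$.

For any other block of height above $M$, the adjacent cores are genuine with probability at least $1-2C\kappa$. By Step 1, its expected excess is at least
$$\eta\big((1-2C\kappa)\Gamma/2-2C^2\kappa\big).$$
Choosing first $\kappa$ and then $\eta$ small makes both bounds positive. ∎

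*Proof of Theorem 1.* Lemmas 1 and 2 give the strategy. Rewards are nonnegative functions of the shape, and the first $M$ heights receive a bounded amount. Hence
$$\mathbb EP_N\ge(\alpha+\delta)\,\mathbb E(P_N+H_N)-O(1).$$
If the expected total payment diverges, then $R_s\ge\alpha+\delta$. ∎

**Remark 1.** Theorem 1 survives Ethereum's limits on references. No block in the attack references more than one uncle. Omitting references that are too long produces a shape that is a function of the unrestricted shape, so the conditional bound still holds.

## IV. Analysis of a Fork-Punishment Rule

Under the *sibling rule*, a regular block earns $1$ unless the ledger records an uncle of the same height. All other blocks earn nothing.

**Theorem 2.** *With unlimited references, the sibling rule resists $(\alpha,\gamma)$ in each of the following cases:*

1. *$\gamma=0$ and $\alpha\le4/11$;*
2. *$\gamma\le1/2$ and $\alpha\le1/3$;*
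3. *$\gamma\le1$ and $\alpha\le3/11$.*

We decompose an arbitrary strategy into races with two-dimensional states and sum a potential over the races.

### A. The State of a Race

As in [8], let the *tree* $T_i$ consist of the pool blocks whose nearest honest ancestor is $b_i$. *Period $j$* runs from the creation of $b_j$ to that of $b_{j+1}$. Pool blocks start out *open*. In period $j$, the open blocks on the chain of the named tip $z$ become *closed* in two situations.

- A *strict closing* occurs when $z$ is named, is open, and is higher than $b_j$.
- A *tie closing* occurs just before $b_{j+1}$ is created, if $z$ is level with $b_j$ and becomes the parent of $b_{j+1}$.

Each closing closes a path in one tree. Closed blocks are public, so those closed before period $j$ are lower than $b_j$. This gives two facts. A tie closing is the only closing of its period. The parent of $b_{j+1}$ is $b_j$ if period $j$ has no closing, and otherwise it is a highest block closed in that period.

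The *state* of $T_i$ is $(a,h)$. Here $a$ is its number of open blocks. The *counter* $h$ is the number of honest blocks mined since its last closing, or since $b_i$ if it has had none. A closing with $h\ge1$ is an *override*. Every tie closing is an override.

Each honest block raises the public height. Hence a strict override closes at least $h+1$ blocks, and a tie override closes at least $h$.

We will charge each override one unpaid pool block, with one exception. If the pool wins a one-block tie and then returns to the losing block, a single uncle can account for two overrides. We therefore make the following recursive definitions.

- An override is *fined* unless its tree is exempt.
- A fined override that closes just one block is *short*. It must be a tie closing with $h=1$.
- If period $j$ ends with a short override, then $T_j$ is *exempt* until it has had its first override.

### B. Reward Analysis

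Stop just after some $b_k$ is mined. Call a block *dropped* if it is off the chain of $b_k$, or is honest and has a sibling, or is a pool block with a closed or honest sibling. We use the following counts:

- $X_h$ and $X_s$, the numbers of dropped honest and pool blocks;
- $S$, the sum of the counters over all overrides;
- $F$, the number of fined overrides;
- $A$, the number of open blocks;
- $J$, the number of non-exempt trees with an open block.

**Lemma 3.** *We have $X_h\le S+J$ and $X_s\ge F+A$.*

*Proof.* In this proof, "the chain" is the chain of $b_k$.

*Honest blocks.* Let $b_i$ and $b_m$ be consecutive honest blocks on the chain. If $m>i+1$, the parent of $b_m$ lies in $T_i$ and was closed in period $m-1$. The counters of the overrides in $T_i$ up to then sum to $m-i-1$. This accounts for $b_{i+1},\dots,b_{m-1}$.

Suppose that $b_m$ has a sibling. The sibling lies in $T_i$ and was not closed before $b_m$ was mined. If it is closed later, a further override in $T_i$ adds at least one to $S$. Otherwise $T_i$ has an open block. It is not exempt at the end, because exemption would imply $m>i+1$, so that it has already had an override. It therefore contributes to $J$. Summing proves the first inequality.

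*Pool blocks.* Open blocks are off the chain. It remains to assign distinct dropped closed blocks to the fined overrides. Let $x$ be the lowest block closed by such an override. If $x$ is dropped, assign $x$.

Otherwise $x$ and its parent $w$ are on the chain. Define $j$ by $w=b_j$ if $w$ is honest, and as the period in which $w$ was closed if not. The override has a positive counter, so $x$ was closed after $b_{j+1}$ was mined.

The block $b_{j+1}$ is higher than $w$. It does not descend from $w$, since $x$ would then have a closed or honest sibling. Its parent $p$ is therefore off the chain. Moreover $p\ne b_j$, because either $w=b_j$ or period $j$ has a closing. Thus $p$ is a dropped block closed in period $j$, and we assign $p$. There are two possible collisions.

*Case 1: $p$ is the lowest block of a fined override.* Since $p$ is a highest block closed in its period, that override is short and is the only closing of the period. Hence $w=b_j$, and $T_j$ became exempt. Its first override was not fined and closed a child of $b_j$. That child is a closed sibling of $x$, a contradiction.

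*Case 2: two overrides with undropped lowest blocks give the same $j$.* Both lowest blocks are on the chain and were closed after $b_{j+1}$ was mined. But the lower one is the parent of the higher one or an ancestor of that parent. So it was closed before $b_{j+1}$ was mined, a contradiction. ∎

### C. The Potential

Fix $0<u<v$ and put $r=u/v$. Given a function $V(a,h)$ on pairs of nonnegative integers, let $t_1=V(1,2)$ and $t_h=uh-v$ for $h\ge2$. Define
$$Y(a,h)=t_h+\max_{0\le n\le a-h}V(n,1)\qquad(a\ge h\ge1),$$
$$\sigma(a,h)=V(a,h)-V(a,h+1)-\gamma\,[Y(a,h)-V(a,h+1)]^+.$$
The last term is omitted when $Y$ is undefined. We call $V$ a *certificate* if it satisfies the following conditions.

- **(C1)** $V(0,h)=0$, and $u-va\le V(a,h)\le Ca$ for $a\ge1$ and some constant $C$.
- **(C2)** $V(a,0)$ is nondecreasing, and $V(a,h)\ge uh-v+V(a-h-1,0)$ for $a>h\ge1$.
- **(C3)** $\sigma(a,h)\ge0$ and $\sigma(a,h)\ge r\,(V(a+1,h)-V(a,h))$.
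- **(C4)** For $a\ge1$ and $h\in\{0,1\}$, we have $\sigma(a,1)\ge\sigma(1,1)$ and $V(a+1,h+1)\ge V(1,h+1)+V(a,h)$.

A certificate remains one when $\gamma$ is lowered. Appendix A gives certificates for $(\gamma,r)=(0,4/7)$, $(1/2,1/2)$ and $(1,3/8)$.

Call the system *armed* if the current period has had no closing and some non-exempt tree has $h=1$ and $a\ge1$. A short override can occur only in an armed system. The *value* of a tree in state $(a,h)$ is $V(a,h)$, with two exceptions.

- An exempt tree has value $V(a+1,h+1)+v-u$.
- In an armed system, the newest tree has value $U(a)=V(a+1,1)-V(1,1)$.

Let $\Phi$ be $uS-vF$ plus the sum of the values of all trees.

**Lemma 4.** *If $V$ is a certificate and $\alpha/\beta\le r$, then $\Phi$ is a supermartingale under every strategy.*

*Proof.* A strict closing does not increase $\Phi$. Disarming cannot raise the newest tree's value, by (C4). The closing itself is covered by (C2), applied at $(a+1,h+1)$ for an exempt tree.

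Now consider the mining step. Let $\sigma_i$ be $\sigma$ at the state of $T_i$, with the same shift for an exempt tree. Let $(a',0)$ be the state of the newest tree. The empty tree created by an honest block has value zero.

*Case 1: the system is not armed.* On an honest step, the value of $T_i$ plus its contribution to $uS-vF$ falls by at least $\sigma_i$ in expectation. Indeed, $Y$ bounds the outcome of a tie closing, since $t_1\ge u-v$. A pool block in $T_i$ raises $\Phi$ by at most $\sigma_i/r\le\beta\sigma_i/\alpha$. All $\sigma_i$ are nonnegative, so the drift is nonpositive.

The one exception is a pool block that arms the system by entering a tree in state $(0,1)$. It raises $\Phi$ by
$$V(1,1)+U(a')-V(a',0)\le V(a'+1,0)-V(a',0)\le\sigma(a',0)/r.$$
The fall of the newest tree on an honest step covers this.

*Case 2: the system is armed.* After a short override from state $(a,1)$, the increment of $uS-vF$, the overriding tree and the newly exempt tree together contribute
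$$\big[V(1,2)+V(a-1,1)\big]+\big[V(a'+1,2)-V(1,2)\big].$$
The first bracket is at most $Y(a,1)$. We attribute the second to the tree that was newest. After any other honest step that tree has value $V(a',1)$, which is no larger than the second bracket by (C4).

Since $\sigma(1,1)=V(1,1)-V(1,2)$, its contribution falls by at least $\sigma(a'+1,1)-\sigma(1,1)\ge0$. The other trees behave as in Case 1. This settles the case of a pool block in an older tree.

A pool block in the newest tree raises $\Phi$ by at most $\sigma(a'+1,1)/r$. A tree that arms the system has $\sigma_i\ge\sigma(1,1)$. So the total expected fall on an honest step is at least $\sigma(a'+1,1)$, as required. ∎

### D. Revenue Analysis

*Proof of Theorem 2.* In each case, one of the certificates applies with $\alpha/\beta\le r$. Let $\tau$ be the step at which the first honest block of height at least $N$ is mined. Then $\tau\ge N$ and $\mathbb E\tau\le N/\beta$. Also $\Phi_0=0$ and $|\Phi_t|=O(t)$. Optional stopping gives $\mathbb E\Phi_\tau\le0$.

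At time $\tau$ the newest tree is empty. By (C1) and Lemma 3,
$$\Phi_\tau\ge u(S+J)-v(F+A)\ge uX_h-vX_s.$$
Thus $\mathbb EX_s\ge(\alpha/\beta)\,\mathbb EX_h$. Let $P'$ and $H'$ count the undropped pool and honest blocks, excluding the genesis. Wald's identity gives
$$\mathbb EP'=\alpha\,\mathbb E\tau-\mathbb EX_s\le\frac\alpha\beta\,(\beta\,\mathbb E\tau-\mathbb EX_h)=\frac\alpha\beta\,\mathbb EH'.$$
Every dropped honest block shares its height with a pool block, so $\mathbb EH'\ge(\beta-\alpha)N$. Finally, Appendix B shows that
$$\mathbb EP_N\le\mathbb EP'+O(\sqrt N),\qquad\mathbb EH_N\ge\mathbb EH'-O(\sqrt N).\tag{3}$$
Hence the expected total payment diverges and $R_s\le\alpha$. ∎

## V. Discussion

### A. Rewards That Depend Only on Distance

The sibling rule reduces the rewards of regular blocks. The rules of [1] never do so, and for $\gamma=0$ all of them are strictly weaker.

**Proposition 1.** *Suppose that every regular block earns $1$, and that a reference of distance $\ell$ pays a further $K_u(\ell)$ to the uncle and $K_n(\ell)$ to the nephew. If $K_u$ and $K_n$ are bounded and nonnegative, the rule resists no $(\alpha,\gamma)$ with $1/3<\alpha<1/2$.*

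*Proof.* By Theorem 1 we may assume $\alpha<0.3812$, so that $\beta^2>\alpha$. Repeat the race to $2$ without a cap, with one change. After a loss, draw $\ell$ with probability $W_\ell/W$. Mine honestly until $\ell$ regular blocks follow the fork, and only then publish the lost block.

A race that has started is lost with probability $\beta^2$. So at every distance the uncle is the pool's with probability $\beta^2>\alpha$, and the nephew with probability $\alpha$. The expected excess of the regular blocks in one round is
$$-\alpha\beta+\alpha\Big(\beta\Big(2\alpha(1+\beta)+\frac{\alpha^2}{1-2\alpha}\Big)-2\alpha\beta^2\Big)=\frac{\alpha\beta^2(3\alpha-1)}{1-2\alpha}>0.$$
The rounds are independent and have finite mean length. The renewal-reward theorem gives $R_s>\alpha$. ∎

### B. Deeper Stale Blocks

**Proposition 2.** *Fix $d\ge1$, and allow references to all stale blocks within $d$ parent links of the chain. There is an $\alpha_d<1/2$ such that no rule resists $(\alpha,\gamma)$ when $\alpha_d<\alpha<1/2$.*

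*Proof.* Let a marked segment record a stale branch of $d$ blocks in place of one uncle. The proof of Lemma 2 is unchanged.

Use the race to $d+1$, and end it silently after a loss. Every win records exactly $d$ stale blocks. A decoy now tries to mine its branch privately in $d$ consecutive steps. Give the race weight $1/\alpha$, and weight each decoy so that its marked outcome has weight $\beta W_\ell/\alpha$. The first condition for a disguised move follows as before.

Per unit of marked weight, a decoy contributes $\alpha\ell-\alpha^{1-d}(1-\alpha^d)$ to the surplus. Hence $\Gamma=\beta\sum_\ell\ell W_\ell-O_d(1)$, uniformly for $\alpha\in[1/3,1/2)$. Without the cap, $\sum_\ell\ell W_\ell\ge\alpha^{d+1}/(1-2\alpha)$. So $\Gamma>0$ when $\alpha$ is close to $1/2$ and the cap is large. ∎

## VI. Related Work

Eyal and Sirer [2] and Bahack [4] analyzed selfish mining in Bitcoin, and our race to $2$ is their basic strategy without public ties. Sapirshtein et al. [3] computed optimal strategies, and Kiayias et al. [9] proved threshold bounds with potential functions.

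For Ethereum, Ritz and Zugenmaier [10] used simulation, Niu and Feng [1] a Markov model, and Bar-Zur et al. [11] a Markov decision process. Grunspan and Pérez-Marco [7] showed the advantage of releasing a fork all at once, which leaves a single uncle. Our races use this observation. Each of these works fixes the reward rule or a small family of strategies.

Zhang and Preneel [12] evaluated several defenses numerically and described a dilemma between rewarding the attacker and punishing honest miners. Theorem 1 makes this dilemma an impossibility result for all rules based on the shape of a ledger with uncles. We know of no earlier bound below $1/2$ for this class.

Bahrani and Weinberg [13] construct selfish mining whose forks look like network delay. Their strategy hides the existence of an attack and profits under Bitcoin's rule. Ours may be detected, but profits under every rule in the class. Their sufficient hash power, $(3-\sqrt5)/2$, is numerically close to ours but comes from a different equation.

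Withholding the reward of a contested block was proposed by Bahack [4] and is central to Colordag [5]. Our contribution on this side is the guarantee against all strategies when only uncles are recorded. Colordag and FruitChains [6] obtain approximate equilibria for pools approaching one half by recording more than uncles. Bar-Zur et al. [14] bound the thresholds of Colordag and a variant numerically, for a pool with one private chain. Counting all stale blocks in the difficulty adjustment removes the gain in absolute revenue [15], which is a different objective from ours.

## VII. Conclusion and Future Work

In the longest-chain model without delay, uncles allow a better threshold in relative revenue than Bitcoin's, but the improvement is limited. No rule based on the shape of the ledger withstands a pool with 38.12% of the hash power. The sibling rule withstands a pool with 36.36% that loses ties.

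We have not determined $\alpha^*(\gamma)$ exactly, and the gap is wider for $\gamma=1/2$ and $\gamma=1$. The sibling rule can revoke a reward arbitrarily late, so a practical version would need a finite reference window and an analysis with network delay. Rules that read timestamps, or that change the fork choice, lie outside Theorem 1.

## Appendix

### A. The Certificates

Each row of Table II lists $V(a,0),V(a,1),\dots$. Its last entry, $u-va$, repeats for all larger $h$. The row $a=0$ is zero.

**Table II. Three certificates**

| $(\gamma,u,v)$ | $a$ | $V(a,0),V(a,1),\dots$ |
|---|---|---|
| $(0,12,21)$ | 1 | 0, −6.7, −9 |
| | 2 | 11, −2.8, −15.4, −26, −30 |
| | 3 | 35, 19, 3, −19, −39, −50, −51 |
| $(1/2,100,200)$ | 1 | 0, −48, −82, −100 |
| | 2 | 93, 19, −47, −208, −300 |
| | 3 | 239, 151, 67, −26, −314, −471, −500 |
| | 4 | 414, 319, 226, 136, −1, −414, −637, −700 |
| | 5 | 603, 504, 405, 307, 210, 30, −512, −801, −900 |
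| | 6 | 800, 700, 600, 500, 400, 300, 65, −605, −960, −1100 |
| $(1,15,40)$ | 1 | 0, −10, −18, −25 |
| | 2 | 17, 8, −1, −42, −64, −65 |

Let $a_0$ be the last listed row of a certificate, and put
$$\mu=\frac{uv}{v-u},\qquad\lambda=(u+v)\,\frac{r+\gamma}{1+r\gamma}\le u+v.$$
The pairs $(\mu,\lambda)$ are $(28,132/7)$, $(200,240)$ and $(24,55)$. For $a\ge a_0$, define $V(a+1,0)=V(a,0)+\mu$ and
$$V(a+1,h+1)=V(a,h)+\begin{cases}u,&h<a,\\ \lambda r^{h-a}-v,&h\ge a.\end{cases}$$

For $a\le a_0$, conditions (C1)–(C4) follow by substitution. On the constant tail of a row, (C3) only requires the next row to be no larger.

**Example 1.** In the second certificate, $Y(3,3)=100$. Hence $\sigma(3,3)=-26+314-\tfrac12(100+314)=81$, while $r\,(V(4,3)-V(3,3))=\tfrac12(136+26)=81$.

We now verify the remaining rows. Since $\mu-u=r\mu$, for $a\ge a_0$ and $h<a$ we have
$$V(a,h)=V(a_0,0)+\mu(a-a_0)-r\mu h\ \ge\ uh-v+\mu(a-h-1).\tag{4}$$
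Together with $V(n,0)\le\mu n$, this gives (C2). Condition (C1) holds because every increment in the recursion lies between $-v$ and $\mu$. For (C3) there are two cases.

*Case 1: $h\le a-2$.* In all three certificates, the increments of $V(\cdot,1)$ are at most $\mu$, and
$$t_1-(u-v)+\max_{n\le2}V(n,1)\le u.$$
For $h\ge1$ it follows that $Y(a,h)\le u(h+1)-v+\mu(a-h-2)$, which is at most $V(a,h+1)$ by (4). So $\sigma(a,h)=r\mu$, and the second inequality of (C3) is an equality.

*Case 2: $h\ge a-1$.* We induct along the diagonals $(a,h)\to(a+1,h+1)$, starting from row $a_0$.

- If $h>a$, both sides of the second inequality of (C3) grow by $\lambda r^{h-a}(1-r)$.
- If $h=a$, then $Y(a,a)=ua-v\ge V(a,a+1)$. By the choice of $\lambda$, both sides grow by $r(u+v-\lambda)\ge0$.
- If $h=a-1$, the right side stays at $r\mu$. The value $V(a,h)$ grows by $u$, while $V(a,h+1)$ and $Y(a,h)$ grow by at most $u$. So $\sigma$ does not decrease.

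Finally, (C4) holds for $a>a_0$. There $V(a+1,h+1)=V(a,h)+u$ for $h\le1$, and $V(1,h+1)<0$. Also $\sigma(a,1)=r\mu$ equals $16$, $100$ and $9$ in the three certificates, while $\sigma(1,1)$ equals $2.3$, $34$ and $8$.

### B. Convergence of the Ledger

This is a common-prefix argument in the manner of [16]. Call an interval of steps *bad* if the pool mines at least half of its blocks. An interval of length $n$ is bad with probability at most $e^{-cn}$, for some $c>0$ depending on $\alpha$.

At any moment, let $z$ be the tip of a longest public chain and let $b_j$ be the latest honest block. Let $b_i$ be the latest honest block on both of their chains. At the height of each of $b_{i+1},\dots,b_j$, one of the two chains has a pool block mined after $b_i$. So the steps since $b_i$ form a bad interval. Almost surely, each step begins only finitely many bad intervals. Hence every prefix of the chain eventually stabilizes.

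To prove (3), let $N$ be large and $n=\lceil\sqrt N\rceil$. Let $G$ be the event that no bad interval of length at least $n$ starts in the first $4N$ steps. Then $N\Pr(G^c)\to0$. On $G$ we have $\tau\le2N$, and two facts hold for the first $3N$ steps.

1. From $n$ steps after its creation onward, a block lies either on every longest public chain or on none. This follows from the preceding paragraph.
2. Any $n$ consecutive steps produce a regular honest block, because the steps between consecutive regular honest blocks form a bad interval.

Choose a regular honest block $b'$ mined in $(\tau-2n,\tau-n]$. Its height is below $N$. Another is mined in $(\tau,\tau+n]$, so all blocks of $\mathcal L_N$ exist by step $\tau+n$. Call a block *old* if it was mined by step $\tau-3n$. An old block is on the chain of the honest block mined at $\tau$ exactly when it is regular, and it is then an ancestor of $b'$.

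An old stale block that is closed or honest was once on a longest public chain. By the first fact, it was public before $b'$ was mined. If it is a sibling of a regular block below $b'$, then $\mathcal L_N$ references it. So every pool block paid in $\mathcal L_N$ is undropped, apart from $O(n)$ blocks that are not old or have a sibling that is not old.

Conversely, an old undropped honest block is paid in $\mathcal L_N$ unless it acquires a sibling in $(\tau,\tau+n]$.

Thus $P_N\le P'+O(n)$ and $H_N\ge H'-O(n)$ on $G$. Since $P_N\le N$ and $H'\le N$ always hold, (3) follows. ∎
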